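# A SHORT PROOF OF KURANO'S THEOREM ON MARKOVIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

### – AVERAGE RETURN IN FINITE, ERGODIC, IDENTIFIABLE MODELS –

## 1. Introduction

For a finite, completely ergodic Markovian decision process (MDP) whose transition law is known, the best average return is found by solving an optimality equation ([1], [2]). Kurano [3] let the law depend on an unknown parameter with finitely many values, any two of which give different transition probabilities at every state and action. He proved that the best average return is still attained by acting, in each period, as though the maximum likelihood estimate were correct.

The earlier proofs known to us first show that the estimator is consistent and then pass from the estimator to the return. Kurano bounds the probability of a wrong estimate by a method of Korsh [4], compares his policy with policies that become stationary after $m$ periods, and takes a double limit. Mandl [5] uses limit theorems for martingales and a function $\varphi$ that measures the loss caused by a single action (see also [6]). Borkar and Varaiya [7] study the estimator through the martingale convergence of likelihood ratios.

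In this note we prove the theorem without the consistency step. The expected loss in a period is at most a constant times the decrease of one bounded sequence, so the total loss is bounded. The argument uses only finite sums and the nonnegativity of squares.

Its two ingredients are borrowed. The function $\varphi$ and identity (2) below are Mandl's. The bounded sequence is a sum of Hellinger affinities, which already occur in the error bound of [3], [4]. Walker [8] used square roots of likelihood ratios to control sums of Hellinger distances, and Poland and Hutter [9] bounded such sums for penalized maximum likelihood prediction. Closest to our use is Kang [10, Theorem 24], who analyses a greedy maximum likelihood rule over a finite class of preference models by means of the same square roots and a finiteness argument like (3) below. What we offer is the combination of these ingredients into a direct proof of Kurano's theorem.

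## 2. Definitions and Notation

The state set $S=\{1,\dots,N\}$, the action set $A=\{1,\dots,K\}$ and the parameter set $\Theta=\{1,\dots,M\}$ are finite. Action $k$ in state $i$ earns $r(i,k)$ and, whatever the past, leads to state $j$ with probability $q(j\mid i,k,\theta)$. The functions $r$ and $q$ are known, but $\theta\in\Theta$ is not.

Write $X_t$ and $\Delta_t$ for the state and the action at time $t$, and $H_t$ for the finite set of histories $h=(s_0,a_0,\dots,a_{t-1},s_t)$. A policy $R$ chooses each action from the history, possibly at random. For the initial state $s$ and the parameter $\theta$, put

$$w_t(R,\theta)=E\,r(X_t,\Delta_t),\qquad g(s,R,\theta)=\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^{T}w_t(R,\theta).$$

The first two conditions of [3] are as follows.

**(A)** The returns are bounded: $|r(i,k)|\le D$. (This is automatic for finite $S$ and $A$.)

**(B)** For every $\theta$ and every $f:S\to A$, the matrix $Q_f=\big(q(j\mid i,f(i),\theta)\big)_{i,j}$ is completely ergodic.

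From (B) we need only that the Cesàro limit $Q_f^*$ of the powers of $Q_f$ has identical rows.

Kurano's policy is defined through a solution of the optimality equation. The following classical fact ([1], [2]) is needed only to know that the policy exists. For completeness we include the usual vanishing discount proof (cf. [11]).

**Lemma.** *Under (A) and (B), for each $\theta$ there are numbers $g(\theta)$ and $v_i(\theta)$ such that*

$$g(\theta)+v_i(\theta)=\max_{k\in A}\Big\{r(i,k)+\sum_j q(j\mid i,k,\theta)\,v_j(\theta)\Big\},\qquad i\in S.\tag{$*$}$$

**Proof.** Suppress $\theta$ and use the maximum norm. For $0<\beta<1$, the contraction principle gives a vector $u$ with $u_i=\max_k\{r(i,k)+\beta\sum_jq(j\mid i,k)u_j\}$ and $(1-\beta)\|u\|\le D$. Then $v_i=u_i-u_1$ satisfies

$$(1-\beta)u_1+v_i=\max_k\Big\{r(i,k)+\beta\sum_jq(j\mid i,k)\,v_j\Big\}.$$

Let $f(i)$ attain this maximum, and let $r_f=(r(i,f(i)))_i$. We have

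$$\|v-Q_fv\|=\|r_f-(1-\beta)Q_fu\|\le 2D.$$

The linear map $x\mapsto x-Q_fx$ is injective on $\{x:x_1=0\}$, because $x=Q_fx$ implies that $x=Q_f^*x$ is constant. As there are finitely many $f$, the vector $v$ is bounded uniformly in $\beta$. Any limit point of $((1-\beta)u_1,v)$ as $\beta\uparrow1$ solves $(*)$. ∎

## 3. The Policy $\pi^*_{a_0}$ and the Theorem

For each $\eta\in\Theta$ take any solution of $(*)$, and let $f_*(i,\eta)$ be any action attaining the maximum at $i$. For $h\in H_t$, let $\theta_t(h)$ be a value of $\eta$ that maximizes the likelihood

$$\prod_{n=0}^{t-1}q(s_{n+1}\mid s_n,a_n,\eta),$$

with ties resolved arbitrarily. The policy $\pi^*_{a_0}$ takes a prescribed action $a_0$ at time $0$, and the action $f_*(s_t,\theta_t(h))$ at each time $t\ge1$.

The last condition of [3] is one of identifiability.

**(C)** If $\eta\ne\theta$, then $q(j\mid i,k,\eta)\ne q(j\mid i,k,\theta)$ for all $i,j\in S$ and $k\in A$.

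**Theorem** (Kurano [3]). *Let $S$, $A$ and $\Theta$ be finite, and assume (A), (B) and (C). Then for every first action $a_0$, initial state $s$ and parameter $\theta$,*

$$g(s,\pi^*_{a_0},\theta)=g(\theta)=\max_R\,g(s,R,\theta).$$

The proof also shows that $\sum_{t=0}^{T}w_t(\pi^*_{a_0},\theta)-(T+1)g(\theta)$ is bounded in $T$.

## 4. Proof of the Theorem

Fix $s$ and the true parameter $\theta$, and write $g=g(\theta)$ and $v(i)=v_i(\theta)$. Define

$$\varphi(i,k)=g+v(i)-r(i,k)-\sum_jq(j\mid i,k,\theta)\,v(j).\tag{1}$$

By $(*)$, $\varphi\ge0$ and $\varphi(i,f_*(i,\theta))=0$. Under any policy $R$, taking expectations in (1) and summing gives

$$\sum_{t=1}^{T}E\,\varphi(X_t,\Delta_t)=Tg-\sum_{t=1}^{T}w_t(R,\theta)+E\,v(X_1)-E\,v(X_{T+1}).\tag{2}$$

The left side is nonnegative and $v$ is bounded, so $g(s,R,\theta)\le g$. It remains to show that the left side is bounded when $R=\pi^*_{a_0}$.

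For $\eta\in\Theta$ put

$$d_\eta(i,k)=1-\sum_j\sqrt{q(j\mid i,k,\theta)\,q(j\mid i,k,\eta)}=\frac12\sum_j\Big(\sqrt{q(j\mid i,k,\theta)}-\sqrt{q(j\mid i,k,\eta)}\Big)^2 .$$

There is a constant $c\ge0$ such that

$$c\,d_\eta(i,k)\ge\varphi(i,k)\qquad\text{whenever }k=f_*(i,\eta).\tag{3}$$

Indeed, there are finitely many pairs $(i,\eta)$; if $\eta=\theta$ the right side is zero, and if $\eta\ne\theta$ then $d_\eta(i,k)>0$ by (C).

Let $p_\eta(h)$ be the probability of the history $h$ under $\pi^*_{a_0}$ when the parameter is $\eta$. It equals the likelihood if $h$ starts at $s$ and follows the policy, and is zero for every $\eta$ otherwise. Hence $p_{\theta_t(h)}(h)\ge p_\theta(h)$ for all $h\in H_t$. Put

$$B_t=\sum_{h\in H_t}\sum_{\eta\in\Theta}\sqrt{p_\theta(h)\,p_\eta(h)}.$$

Since $\sqrt{xy}\le(x+y)/2$, we have $0\le B_t\le M$.

Let $t\ge1$. For $h\in H_t$, write $i$ for its last state and $k=f_*(i,\theta_t(h))$ for the action taken. The continuations of $h$ are the histories $(h,k,j)$, $j\in S$, with probabilities $p_\eta(h)\,q(j\mid i,k,\eta)$. Summing over $j$ in $B_{t+1}$, we obtain

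$$\begin{aligned}
c\,(B_t-B_{t+1})&=\sum_{h\in H_t}\sum_{\eta\in\Theta}\sqrt{p_\theta(h)\,p_\eta(h)}\;c\,d_\eta(i,k)\\
&\ge\sum_{h\in H_t}p_\theta(h)\,\varphi(i,k)=E\,\varphi(X_t,\Delta_t).
\end{aligned}\tag{4}$$

For the inequality, note that all terms are nonnegative and keep only the one with $\eta=\theta_t(h)$. Its square root is at least $p_\theta(h)$, and (3) applies to it.

Summing (4) over $t=1,\dots,T$ shows that the left side of (2) lies in $[0,cM]$. Therefore

$$\Big|\sum_{t=1}^{T}w_t(\pi^*_{a_0},\theta)-Tg\Big|\le cM+\max_iv(i)-\min_iv(i).$$

Dividing by $T+1$ and letting $T\to\infty$ gives $g(s,\pi^*_{a_0},\theta)=g$. ∎

**Remark 1.** The shortest proof we can assemble from the earlier treatments inserts the exponential error bound of [3], extended to history-dependent actions, into Mandl's identity (2). That route also yields a bounded loss. It requires a union bound over the wrong parameters, Markov's inequality, an induction on time for the affinity, and a geometric series. The single step (4) replaces these four.

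**Remark 2.** Condition (C) was used only to obtain (3). The same proof therefore works for finite models under (A), (B) and the following weaker condition, an analogue of the self-identifiability introduced for bandits in [12].

**(C′)** For all $\theta$, $\eta$ and $i$, if the action $k=f_*(i,\eta)$ satisfies $q(\cdot\mid i,k,\eta)=q(\cdot\mid i,k,\theta)$, then $k$ attains the maximum in $(*)$ for $\theta$ at $i$.

Under (C′) the estimator need not be consistent. For example, take $N=K=M=2$, $r(i,1)=1$ and $r(i,2)=0$, with positive transition probabilities that depend on the parameter only under action $2$. Then $g=1$, $v=0$ solves $(*)$, so $f_*\equiv1$ and (C′) holds. With $a_0=1$, the history has the same law under both parameters, and no estimator is consistent for both. Thus the proof does not rely on consistency even implicitly.
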